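# ALTERNATING DUALITY GAPS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of the nonnegative orthant and a subspace is always closed. The sum of the cone of $n\times n$ positive semidefinite matrices and a subspace need not be, and this is why semidefinite programs can have duality gaps.

We ask how far from closed such a sum can be. The *depth* of a set is the least number of closed sets of which it is a Boolean combination. The depth of the sum is at most $2n-2$ if the subspace is a line, and it never exceeds $n(n+1)/2+1$. We show that a subspace of dimension at most 25 can give depth of order $n^2$. For every $\varepsilon>0$ and all large $n$, a subspace of dimension $O(\varepsilon^{-2})$ can give depth at least $(\frac12-\varepsilon)n^2$.

Correspondingly, a duality gap can open and close $(\frac12-o(1))n^2$ times under successive perturbations of the objective, even when one facial reduction step regularizes the program. When all the data of a program with $m$ variables vary, the set of programs with a gap has depth $(\frac12+o(1))mn^2$, provided that $m\to\infty$ and $m/n^2\to0$.

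**Key words.** semidefinite programming, duality gap, closedness of linear images, difference hierarchy, induced matchings

**AMS subject classifications.** 90C22, 90C31, 90C46, 14P10

## 1. Introduction.

### 1.1. Semidefinite programming and depth.

We consider the dual pair

$$\text{(P)}\qquad p^*=\sup\{c^tx: Ax\preceq b,\ x\in\mathbb R^m\},$$

$$\text{(D)}\qquad d^*=\inf\{\operatorname{trace} bU: A^*U=c,\ U\succeq0\}.$$

Here $Ax=\sum_i x_iQ_i$, and $b,Q_1,\dots,Q_m$ belong to the space $\mathcal S_n$ of symmetric matrices of *order* $n\ge 2$. The $Q_i$ need not be independent. We write $t(n)=n(n+1)/2$, $\mathcal P$ for the positive semidefinite cone, and $\mathcal R$ and $\mathcal N$ for range and null space. Thus (P) is feasible exactly when $b\in\mathcal P+\mathcal R(A)$. The pair has a *gap* if $p^*$ and $d^*$ are finite and $p^*<d^*$.

The *depth* of a set $S\subset\mathbb R^d$ is the least number of closed sets from which $S$ can be formed by unions, intersections, and complements. It is the number of closed or open conditions needed to test membership in $S$. Examples of such conditions are Slater's condition, a bound on the rank of a continuous matrix function, and nonnegativity of a continuous function.

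### 1.2. Background.

#### 1.2.1. Closedness and strong duality.

Facial reduction, due to Borwein and Wolkowicz [5], gives a dual with no gap and an attained optimum. Ramana [16] gave an explicit dual, (ELSD), with the same properties. Ramana, Tunçel, and Wolkowicz [17] proved that the two are equivalent, and that at most $\min\{m,n\}$ reduction steps are needed. See [10, 15] for later work on such duals.

Two other results of [17] are our starting point. By [17, Lemma 2.2], the set $\mathcal P+\operatorname{span}K$ is not closed for any nontrivial face $K$ of $\mathcal P$. By [17, Theorem 5.1], strong duality fails at the points that lie in the closure of a certain cone but not in the cone itself. One can repeat this operation. There may be good instances that are limits of bad ones, bad instances that are limits of those, and so on. Depth measures how long this can continue.

Later work has concentrated on the first step. Pataki [13, 14] characterized when such sums are closed, and which systems lose strong duality for some objective. Liu and Pataki [11] gave certificates for the points missing from a nonclosed image. Jiang and Sturmfels [9] studied the variety of subspaces with nonclosed images, and Netzer [12] constructed semidefinite representations of nonclosed sets. We know of no earlier estimate of depth in this setting.

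#### 1.2.2. Tools from other areas.

Iterated differences of closed sets go back to Hausdorff [7]. Chains of nested limits were used to measure discontinuity by Hertling [8] and, for problems of linear algebra, by Ziegler [19]. Lemma 2.2 below is an argument of this kind.

We also use Behrend's idea of placing lattice points on a sphere [3]. Ruzsa and Szemerédi [18] and Alon, Moitra, and Sudakov [1] built on it to split graphs into induced matchings. We need an ordered version of such a splitting; ordered versions were studied by Behnezhad and Ghafari [2]. No novelty is claimed for Lemmas 2.1, 2.2, and 3.2.

### 1.3. Outline.

Each facial reduction step lowers a rank between $0$ and $n$, and there are at most $m$ steps. One might therefore expect that, for fixed $m$, a linear number of closed conditions describes where strong duality fails. Our main result is that this is false, and that the general bound for semialgebraic sets is asymptotically attained.

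In section 2 we give the upper bounds and compute the depth of the sums in [17, Lemma 2.2]. Section 3 contains the construction. In section 4 we fix the operator $A$ and prove the following for large $n$.

- With 26 variables, the set of right-hand sides that give a gap can have depth of order $n^2$.
- With $O(\varepsilon^{-2})$ variables, it can have depth at least $(\frac12-\varepsilon)n^2$.
- For a fixed system that needs only one reduction step, the set of objectives that give a gap can have depth $n^2/2-O(n^{5/3})$.

In section 5 the operator varies as well. The depth is then of order $mn^2$ for $26\le m\le t(n)$, with leading constant $\frac12$ when $m\to\infty$ and $m/n^2\to0$. This gives a lower bound on the number of continuous functions of the data from which a gap-free semialgebraic dual can be written down.

## 2. Geometry of nonclosed sums.

The sets whose depth we estimate are all semialgebraic, by the Tarski–Seidenberg theorem.

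**LEMMA 2.1.** *A semialgebraic set $S\subset\mathbb R^d$ has depth at most $d+1$. The domain of a real semialgebraic function of $d$ variables can be partitioned into at most $d+1$ sets, to each of which the function restricts continuously.*

*Proof.* Put $S_0=S$ and $S_{j+1}=\overline{S_j}\setminus S_j$. If $S_j\ne\emptyset$, then $\dim S_{j+1}<\dim S_j$; see [4, Proposition 2.8.13]. Hence $S_{d+1}=\emptyset$. Since $S_j=\overline{S_j}\setminus S_{j+1}$, the set $S$ is formed from $\overline{S_0},\dots,\overline{S_d}$.

By cell decomposition, the points of discontinuity of a semialgebraic function form a semialgebraic set of smaller dimension than its domain [6, Chapters 3 and 4]. Take the points of continuity as the first set, restrict the function to the remaining points, and repeat. ∎

For lower bounds we use the simplex

$$\Theta_N=\{\theta\in\mathbb R^N:1\ge\theta_1\ge\dots\ge\theta_N\ge0\},$$

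with the conventions $\theta_0=1$ and $\theta_l=0$ for $l>N$. Let $\nu(\theta)$ be the number of positive coordinates of $\theta$. It is the only index $l\in\{0,\dots,N\}$ with $\theta_l>0=\theta_{l+1}$.

**LEMMA 2.2.** *Let $\psi:\Theta_N\to\mathbb R^d$ be continuous.*

1. *If $\psi(\theta)\in S$ exactly when $\nu(\theta)$ is even, or exactly when it is odd, then $S$ has depth at least $N$.*
2. *If $f(\psi(\theta))=-\nu(\theta)$ for all $\theta$, then the domain of $f$ cannot be covered by $N$ sets to each of which $f$ restricts continuously.*

*Proof.* A point with $\nu=l<N$ is a limit of points with $\nu=l+1$, obtained by making $\theta_{l+1}$ small and positive.

Suppose that $S$ is formed from closed sets $F_1,\dots,F_k$, and let $I(\theta)=\{j:\psi(\theta)\in F_j\}$. Start at $\theta^0=0$. Given $\theta^l$, choose $\theta^{l+1}$ with $\nu(\theta^{l+1})=l+1$ so close to $\theta^l$ that $I(\theta^{l+1})\subset I(\theta^l)$. The inclusion is strict, because membership in $S$ changes. Thus $k\ge N$.

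For part 2, take a cover by sets to which $f$ restricts continuously, and pull it back to $\Theta_N$. The function $\nu$ is locally constant on each of the resulting sets. Start again at $\theta^0=0$. Given $\theta^l$, choose a set $E_l$ of the cover that contains it. Choose an open neighborhood $O_l$ of $\theta^l$, contained in $O_{l-1}$ if $l\geq1$, such that $\nu=l$ on $E_l\cap O_l$. Then choose $\theta^{l+1}\in O_l$ with $\nu(\theta^{l+1})=l+1$. The sets $E_0,\dots,E_N$ are distinct. ∎

We use the following standard fact, which also underlies [17, Lemma 2.1]:

$$\begin{bmatrix}S&B\\B^t&zI\end{bmatrix}\succeq0\ \text{ for some }z
\quad\Longleftrightarrow\quad S\succeq0\ \text{ and }\ \mathcal R(B)\subset\mathcal R(S).\tag{2.1}$$

**PROPOSITION 2.1.** *Let $K$ be the face of $\mathcal P$ whose matrices vanish on a given subspace of dimension $r$, where $1\le r\le n-1$. Then $\mathcal P+\operatorname{span}K$ has depth exactly $2r$. For every line $\mathcal L$, the sum $\mathcal P+\mathcal L$ has depth at most $2n-2$.*

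*Proof.* Take the subspace to be spanned by the first $r$ unit vectors. Write the first $r$ rows of a matrix as $[S\ B]$, with $S\in\mathcal S_r$. By (2.1), the matrix is in $\mathcal P+\operatorname{span}K$ exactly when $S\succeq0$ and $\operatorname{rank}[S\ B]=\operatorname{rank}S$. For $0\le j<r$, define the closed sets

$$F_j=\{S\succeq0,\ \operatorname{rank}[S\ B]\le j\},\qquad G_j=\{S\text{ has at most }j\text{ positive eigenvalues}\},$$

and put $G_{-1}=\emptyset$. The sum is the union of the sets $F_j\setminus G_{j-1}$ and the complement of $G_{r-1}$. Its depth is therefore at most $2r$.

For the reverse inequality, let $S=\operatorname{Diag}(\theta_2,\theta_4,\dots,\theta_{2r})$. Let the first column of $B$ be $(\theta_1,\theta_3,\dots,\theta_{2r-1})^t$, and let its other columns be zero. The matrix is in the sum exactly when $\nu(\theta)$ is even, so Lemma 2.2 applies.

Finally, let $\mathcal L=\operatorname{span}Q$. If $Q$ is indefinite, then $\mathcal L\cap\mathcal P=\{0\}$ and the sum is closed. Otherwise we may assume that $Q\succeq0$. Then $\mathcal P+\mathcal L=\mathcal P+\operatorname{span}K$, where $K$ is the smallest face containing $Q$. ∎

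## 3. Forcing systems.

A *forcing system of length $N$* is a family of inequalities

$$b(\theta)-Ax+zJ\succeq0,\qquad\theta\in\Theta_N,\tag{3.1}$$

with the following two properties.

(i) The map $b$ is continuous, the operator $A$ does not depend on $\theta$, and $J$ is a fixed diagonal 0–1 matrix.

(ii) For every $\theta$, exactly one vector $x$ satisfies (3.1) for some $z\in\mathbb R$. These vectors form a bounded set.

We say that $x$ is *forced* to this value. The *variables* of the system are $z$ and the components of $x$. A component of $x$ is an *output* if its coefficient matrix is zero at all positions $(i,j)$ with $J_{ii}=J_{jj}=0$.

We build such systems by appending diagonal blocks. All blocks can share the variable $z$, since increasing $z$ preserves feasibility. Boundedness in (ii) will be automatic, because the forced values will come from finitely many continuous functions on $\Theta_N$.

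### 3.1. Linear equations.

The next lemma expresses the solvability of a linear system without making its unknowns into variables.

**LEMMA 3.1.** *Let $H(\theta),H_1,\dots,H_j$ be $e\times e'$ matrices and let $\rho(\theta),\rho'\in\mathbb R^e$, with $H$ and $\rho$ continuous. Suppose that a forcing system has variables $\xi_i,\hat\xi_i$, $1\le i\le j$, whose forced values satisfy $\hat\xi_i=\xi_i^2$. Then one can append a block of order $e+je'+1$ that is positive semidefinite for some $z$ exactly when*

$$\Big(H(\theta)+\sum_{i=1}^j\xi_iH_i\Big)v=\rho(\theta)+y\rho'\tag{3.2}$$

*has a solution $v$. The new variable $y$ occurs only in the row and column that contain $z$.*

*Proof.* Replace (3.2) by the equivalent system

$$H(\theta)v+\sum_i\xi_iH_iv_i=\rho(\theta)+y\rho',\qquad v_i-v=0\quad(1\le i\le j).$$

Call its right-hand side $\tilde\rho$. Its coefficient matrix has the form $T=[T_0(\theta)\ \ T_1(\xi_1)\ \cdots\ T_j(\xi_j)]$, where $T_i$ is affine in $\xi_i$ for $i\geq1$. Thus $TT^t=\sum_{i=0}^jT_iT_i^t$ is a continuous function of $\theta$ plus a linear function of the $\xi_i$ and $\xi_i^2$ with constant coefficients. Replace $\xi_i^2$ by $\hat\xi_i$, and append the block

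$$\begin{bmatrix}TT^t&\tilde\rho\\ \tilde\rho^t&z\end{bmatrix}.$$

The result follows from (2.1) and $\mathcal R(TT^t)=\mathcal R(T)$. ∎

Let $f_0,\dots,f_N$ be continuous real functions on $\Theta_N$, and consider the equations

$$v=y,\qquad\theta_lv+\theta_{l+1}w_l=\theta_lf_l(\theta)\quad(0\le l\le N)\tag{3.3}$$

in the unknowns $v,w_0,\dots,w_N$. The equations with $l<\nu(\theta)$ can be solved for $w_l$. Those with $l>\nu(\theta)$ read $0=0$. Hence (3.3) is solvable exactly when $y=f_{\nu(\theta)}(\theta)$. Lemma 3.1, with $j=0$, turns (3.3) into a forcing system of order $N+3$.

### 3.2. Reducing the order.

We now lower the order to $O(\sqrt N)$ by adding a fixed number of variables. The numbers $\theta_l$ will be stored as the entries of a matrix. The added variables will choose a submatrix that has at most one nonzero entry in each row and column.

Let $V=\{1,\dots,\omega\}^5$. The *key* of an ordered pair $(a,a')\in V\times V$ is

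$$\xi=(\sigma,\tau)=(a+a',\,a^ta')\in\mathbb Z^6.$$

There are at most $(2\omega)^5\cdot5\omega^2=160\,\omega^7$ keys. The key determines the *distance* of the pair, since $\|a-a'\|^2=\|\sigma\|^2-4\tau$. For $a\in V$, put

$$\varphi_a(\xi)=\|a\|^2-\sigma^ta+\tau,\qquad \Sigma(\xi)=\{a\in V:\varphi_a(\xi)=0\}.$$

Note that $\varphi_a$ is affine in $\xi$.

**LEMMA 3.2.** *The pairs with key $\xi$ lie in $\Sigma(\xi)\times\Sigma(\xi)$. No two of them have the same first entry or the same second entry. Every other pair in $\Sigma(\xi)\times\Sigma(\xi)$ has strictly smaller distance.*

*Proof.* The first statement follows by substitution, and the second from $a+a'=\sigma$. The points of $\Sigma(\xi)$ satisfy $\|a-\sigma/2\|^2=(\|\sigma\|^2-4\tau)/4$. For two such points, the parallelogram law gives

$$\|a-a'\|^2+\|a+a'-\sigma\|^2=\|\sigma\|^2-4\tau.$$

So the distance is strictly smaller unless $a+a'=\sigma$. In that case $\varphi_a(\xi)=0$ gives $a^ta'=\tau$, and the pair has key $\xi$. ∎

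**PROPOSITION 3.1.** *There is an absolute constant $C_0$ such that the following holds for all $N,r\ge1$. Given continuous maps $f_0,\dots,f_N:\Theta_N\to\mathbb R^r$, there is a forcing system of length $N$ and order at most $C_0r\sqrt N$, with $r+25$ variables, in which a vector $y$ of $r$ outputs is forced to $f_{\nu(\theta)}(\theta)$.*

*Proof.* We reduce the problem to a shorter one, and then repeat the reduction once.

**Step 1: a shorter problem.** Let $\omega=\lceil(N+1)^{1/10}\rceil$. Number the pairs in $V\times V$ by $0,\dots,\omega^{10}-1$, in order of nonincreasing distance, keeping pairs with the same key consecutive. Write $l(a,a')$ for the number of a pair, and put $f_l=0$ for $l>N$.

Let $\xi^0,\dots,\xi^{N'}$ be the keys in this order. Let $l_p$ be the first number with key $\xi^p$, and put $l_{N'+1}=\omega^{10}$. Define

$$\theta'=(\theta_{l_1},\dots,\theta_{l_{N'}})\in\Theta_{N'},\qquad p=\nu(\theta').$$

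Then

$$l_p\le\nu(\theta)<l_{p+1}.\tag{3.4}$$

Suppose that we have a forcing system of length $N'$, with parameter $\theta'$, that forces twelve variables $(\xi,\hat\xi)$ to the six components of $\xi^p$ and their squares.

**Step 2: reading the entries.** We treat each component of $y$ separately, using the same $\xi$ and $\hat\xi$. So assume that $y$ and the $f_l$ are scalar. Take unknowns $u_a,\bar u_a,v_a,\bar v_a,w_a,\bar w_a$ for $a\in V$. Writing $\varphi_a$ for $\varphi_a(\xi)$, impose for every $a\in V$ the equations

$$\varphi_au_a=\varphi_av_a=\varphi_aw_a=0,\qquad u_a+\varphi_a\bar u_a=y,\qquad v_a+\varphi_a\bar v_a=1,\tag{3.5}$$

$$\varphi_a\bar w_a+\sum_{a'\in V}\big(\theta_l\,u_{a'}-\theta_lf_l(\theta)\,v_{a'}+\theta_{l+1}\,w_{a'}\big)=0,\tag{3.6}$$

where $l=l(a,a')$ inside the sum. This system has the form (3.2), with $j=6$ and $e=e'=6\omega^5$.

Let $\Sigma=\Sigma(\xi^p)$. If $a\notin\Sigma$, then (3.5) gives $u_a=v_a=w_a=0$, and the other equations indexed by $a$ can be solved for $\bar u_a,\bar v_a,\bar w_a$. If $a\in\Sigma$, then (3.5) gives $u_a=y$ and $v_a=1$, and it leaves $w_a$ free.

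It remains to consider (3.6) for $a\in\Sigma$, where only the terms with $a'\in\Sigma$ contribute. Suppose that $(a,a')$ does not have key $\xi^p$. Then Lemma 3.2 and (3.4) give $l(a,a')\ge l_{p+1}>\nu(\theta)$, so the term vanishes. By Lemma 3.2 again, what remains is one equation

$$\theta_l\,(y-f_l(\theta))+\theta_{l+1}w_{a'}=0$$

for each $l$ with $l_p\le l<l_{p+1}$, and different equations contain different unknowns $w_{a'}$. By (3.4), one of these indices is $\nu(\theta)$. As with (3.3), the equations are solvable exactly when $y=f_{\nu(\theta)}(\theta)$.

Lemma 3.1 now gives $r$ blocks, each of order $42\omega^5+1=O(\sqrt N)$, that force the outputs.

**Step 3: iteration.** We have $N'=O(N^{7/10})$. To obtain the system assumed in Step 1, apply Steps 1 and 2 to it. This adds twelve more variables and reduces the length to $N''=O(N^{49/100})$. Force those twelve variables directly by (3.3). The total order is

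$$O(r\sqrt N)+O(\sqrt{N'})+12(N''+3)=O(r\sqrt N).$$

The variables are $y$, two groups of twelve, and $z$. ∎

### 3.3. Using almost every entry.

To reach the constant $\frac12$, almost every entry of $b$ above the diagonal has to carry a parameter. We use one large block for this purpose, and let Proposition 3.1 choose the part of it that is read.

**PROPOSITION 3.2.** *Let $k$ be a positive multiple of $4$, and let $s\ge2$. Put $q=k(k-1)/2$ and $N=s^2q-1$. Let $g_l=l$ for all $l$, or $g_l=l\bmod2$ for all $l$. Then there is a forcing system of length $N$ and order at most $(k+7C_0)s+3k^2$, with $k^2+33$ variables, in which an output $y$ is forced to $-g_{\nu(\theta)}$.*

*Proof.* Since $q$ is even, both sequences satisfy

$$g_{pq+l}=g_{pq}+g_l\qquad(0\le l<q).\tag{3.7}$$

**Step 1: storing the parameters.** Define $G(\lambda)\in\mathcal S_s$ by

$$v^tG(\lambda)v=\sum_{i=1}^{s-1}(v_{i+1}-\lambda v_i)^2.$$

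Its null space is spanned by $u(\lambda)=(1,\lambda,\dots,\lambda^{s-1})^t$. Deleting its first row and column leaves a positive definite matrix.

For $\zeta\in\mathbb R^2$, put $\lambda_i=\zeta_1+i\zeta_2$ for $1\le i\le k$, and

$$M(\zeta)=\operatorname{Diag}(G(\lambda_1),\dots,G(\lambda_k)).$$

This matrix is affine in the five monomials $\zeta_1,\zeta_2,\zeta_1^2,\zeta_1\zeta_2,\zeta_2^2$. Let $E$ be the $ks\times k$ matrix whose $i$th column is the first unit vector of the $i$th block.

For each $i<j$, the $s^2$ polynomials $\lambda_i^\alpha\lambda_j^{\alpha'}$ with $0\le\alpha,\alpha'<s$ are linearly independent. The determinant of their values at $s^2$ points is therefore a nonzero polynomial in those points. Choose $\zeta^0,\dots,\zeta^{s^2-1}\in\mathbb R^2$ so that all $q$ of these determinants are nonzero.

Let $\Delta\in\mathcal S_{ks}$ be small, with $s\times s$ blocks $\Delta_{ij}$ and with $\Delta_{ii}=0$. Let $\Phi_p(\Delta)\in\mathcal S_k$ be the Schur complement of $M(\zeta^p)+\Delta$ obtained by eliminating all coordinates except the first of each block. The eliminated submatrix is positive definite, so

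$$M(\zeta^p)+\Delta-EYE^t\succeq0\quad\Longleftrightarrow\quad Y\preceq\Phi_p(\Delta).\tag{3.8}$$

The differential of a Schur complement $M_{11}-M_{12}M_{22}^{-1}M_{21}$ is

$$\Delta\mapsto W^t\Delta W,\qquad W=\begin{bmatrix}I\\-M_{22}^{-1}M_{21}\end{bmatrix}.$$

At $M(\zeta^p)$, the columns of $W$ are the null vectors $u(\lambda_i)$ of the $k$ blocks. Hence $\Phi_p(0)=0$, and the differential of the $(i,j)$ entry of $\Phi_p$ at $0$ is

$$\Delta\mapsto u(\lambda_i(\zeta^p))^t\,\Delta_{ij}\,u(\lambda_j(\zeta^p)).$$

Consider the map that sends $\Delta$ to the entries above the diagonal of all the matrices $\Phi_p(\Delta)$. It acts between spaces of dimension $s^2q$. By the choice of the points $\zeta^p$, its differential at $0$ is invertible.

Number the positions above the diagonal by $l=1,\dots,q$. The inverse function theorem gives a constant $\delta\in(0,1/q)$ and a continuous map $\Delta(\theta)$ on $\Theta_N$, small enough for (3.8) to hold, such that

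$$\Phi_p(\Delta(\theta))_l=\delta\,\theta_{pq+l}\qquad(0\le p<s^2,\ 1\le l\le q).\tag{3.9}$$

**Step 2: reading $q$ parameters.** Put $\theta'=(\theta_q,\theta_{2q},\dots,\theta_{(s^2-1)q})$ and $p=\nu(\theta')=\lfloor\nu(\theta)/q\rfloor$. We use Proposition 3.1, with length $s^2-1$, to force seven variables. Five are forced to the monomials of $\zeta^p$. The other two are forced to

$$\beta=g_{pq},\qquad\chi=\sum_{l=1}^q(\delta\theta_{pq+l})^2-\operatorname{trace}\Phi_p(\Delta(\theta)).$$

The value of $\chi$ depends on all of $\theta$, not only on $\theta'$. This is allowed, because in the proof of Proposition 3.1 the functions $f_l$ enter only the constant term $b$, and they enter it continuously.

Introduce variables $Y\in\mathcal S_k$ and $w_1,\dots,w_q$. Let $\eta_1,\dots,\eta_q$ be the entries of $Y$ above the diagonal. Append the constraints

$$M+\Delta(\theta)-EYE^t\succeq0,\qquad
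\begin{bmatrix}1&\eta_l\\\eta_l&w_l\end{bmatrix}\succeq0\ \ (1\le l\le q),\qquad
\sum_lw_l-\operatorname{trace}Y\le\chi,\tag{3.10}$$

where $M$ is written as an affine function of the five forced variables.

Suppose that (3.10) holds. By (3.8), the matrix $R=\Phi_p(\Delta(\theta))-Y$ is positive semidefinite. Its off-diagonal entries are thus at most $\frac12\operatorname{trace}R$ in absolute value. By (3.9), $\eta_l^2\ge(\delta\theta_{pq+l})^2-\delta\operatorname{trace}R$. Therefore

$$\sum_lw_l-\operatorname{trace}Y\ \ge\ \chi+(1-q\delta)\operatorname{trace}R+\sum_l(w_l-\eta_l^2).$$

The last two terms are nonnegative, so both vanish. Hence

$$Y=\Phi_p(\Delta(\theta)),\qquad\eta_l=\delta\theta_{pq+l},\qquad w_l=\eta_l^2.$$

Conversely, these values satisfy (3.10).

**Step 3: the output.** Put $\eta_0=w_0=1$. For $0\le l<q$, append

$$\begin{bmatrix}1&\eta_l&y+\beta+g_l\\ \eta_l&w_l+\eta_{l+1}&0\\ y+\beta+g_l&0&z\end{bmatrix}\succeq0.$$

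If $\eta_{l+1}>0$, then the leading $2\times2$ block is positive definite, and the constraint holds for large $z$. If $\eta_{l+1}=0$, then by (2.1) it holds for large $z$ exactly when $\eta_l(y+\beta+g_l)=0$. The only index with $\eta_l>0=\eta_{l+1}$ is $l=\nu(\theta)-pq$. By (3.7), the output $y$ is forced to $-g_{\nu(\theta)}$.

The number of variables is $32+t(k)+q+1=k^2+33$. The order is at most $7C_0s+ks+5q+1$. ∎

**THEOREM 3.1.** *There are absolute constants $\gamma,C,n_0>0$ with the following property. For $n\ge n_0$ and $m\ge26$, there is an odd integer*

$$N\ \ge\ \max\left\{\gamma n^2,\ \Big(1-\frac{C}{\min\{m^{1/2},n^{1/3}\}}\Big)\frac{n^2}{2}\right\}\tag{3.11}$$

*such that, for each of the sequences $g_l=l$ and $g_l=l\bmod2$, some forcing system of length $N$ and order $n-1$, with at most $m$ variables, has an output forced to $-g_{\nu(\theta)}$.*

*Proof.* The first bound follows from Proposition 3.1 with $r=1$.

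For the second, we may assume that $\min\{m^{1/2},n^{1/3}\}$ is large, by increasing $C$. Let $k$ be the largest multiple of $4$ with $k^2+33\le m$ and $k^3\le n$. Put

$$s=\left\lfloor\frac{n-1-3k^2}{k+7C_0}\right\rfloor.$$

Then $ks=(1-O(1/k))n$. Proposition 3.2 gives the odd length

$$s^2k(k-1)/2-1=(1-O(1/k))\,n^2/2.$$

Take the longer of the two systems. Append constant diagonal entries equal to $1$ until its order is $n-1$. ∎

## 4. Duality gaps with a fixed operator.

### 4.1. Perturbing the right-hand side.

We now turn a forcing system into a program (P) in the variables $(x,z)$.

**LEMMA 4.1.** *Suppose that a forcing system has an output $y$ forced to $-g_{\nu(\theta)}$, where all $g_l\ge0$. Append the constraint $y\le0$, and maximize $y$. Then*

$$p^*=-g_{\nu(\theta)},\qquad d^*=0,$$

*and both values are attained. This remains true if we also append the bounds $-R\le x_i\le R$ on all variables other than $z$, for a sufficiently large constant $R$.*

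*Proof.* The value of $p^*$ is immediate. Let $U_0$ have a one in the diagonal position of the constraint $y\le0$, and zeros elsewhere. It is feasible for (D), with objective value $0$.

Let $U$ be any feasible solution of (D). The equation belonging to $z$ is $\operatorname{trace}JU=0$. So $U$ vanishes in every row and column in which $J$ has a one.

Take a feasible point of (P), change $y$ to $0$, and let $Z$ be the resulting slack matrix. Since $y$ is an output and $y=0$ satisfies the appended inequalities, the principal submatrix of $Z$ on the rows with $J_{ii}=0$ is still positive semidefinite. The primal objective at the changed point is $0$. Hence $\operatorname{trace}bU=\operatorname{trace}ZU\ge0$. ∎

In particular, by Proposition 3.1, any sequence of nonnegative numbers $g_0,\dots,g_N$ occurs as the sequence of differences $d^*-p^*$ in a family with 26 variables and order $O(\sqrt N)$.

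**THEOREM 4.1.** *Let $n\ge n_0$ and $m\ge26$, and let $N$ be as in Theorem 3.1.*

1. *There is a subspace $\mathcal L\subset\mathcal S_n$, of dimension at most $m-1$, such that $\mathcal P+\mathcal L$ has depth at least $N$.*
2. *There are $A$ and $c$, with at most $m$ variables, such that the set of $b\in\mathcal S_n$ that give a gap has depth at least $N$.*
3. *There are $A$ and $c$, with at most $m$ variables, such that the set on which $b\mapsto p^*$ is finite cannot be covered by $N$ sets to each of which $p^*$ restricts continuously.*

*For all $\mathcal L$, $A$, and $c$, the depths in parts 1 and 2 are at most $t(n)+1$, and $t(n)+1$ sets suffice in part 3.*

*Proof.* Apply Lemma 4.1 to the system of Theorem 3.1 with $g_l=l\bmod2$. There is a gap exactly when $\nu(\theta)$ is odd, so Lemma 2.2 gives part 2.

Let $\mathcal L$ be spanned by the coefficient matrices of the variables other than $y$. Then $b(\theta)\in\mathcal P+\mathcal L$ exactly when the program has a feasible point with $y=0$, that is, when $\nu(\theta)$ is even. This gives part 1.

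For part 3, take $g_l=l$ and use the second part of Lemma 2.2. The upper bounds follow from Lemma 2.1. ∎

### 4.2. Perturbing the objective.

The setting of [17, Theorem 5.1] is a fixed constraint system with a varying objective. There is then a single minimal face $\mathcal P^f$, the smallest face of $\mathcal P$ that contains all feasible slacks.

We say that *one reduction step suffices* if $\mathcal P^f=\mathcal P\cap\{U\}^\perp$ for some $U\succeq0$ with $A^*U=0$ and $\operatorname{trace}bU=0$. In that case the first-level dual $(\mathrm{ELSD}_1)$ of [17, section 4.1] is already a strong dual for every objective with finite optimal value.

**THEOREM 4.2.** *For all large $n$, there is a feasible system $Ax\preceq b$ of order $n$, with $m\le t(n)$ variables, such that one reduction step suffices and the set of objectives $c$ that give a gap has depth at least $n^2/2-O(n^{5/3})$. For any system with $m$ variables, this depth is at most $m+1$.*

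*Proof.* Put $m_1=\lfloor n^{2/3}\rfloor$. Apply Theorem 3.1 with $m_1$ and $n-2m_1$ in place of $m$ and $n$, and with $g_l=l\bmod2$. The length is $N\geq n^2/2-O(n^{5/3})$.

Form the program of Lemma 4.1, including the bounds, and pad it to order $n$ with constant diagonal entries equal to $1$. Denote its data by $\tilde A,\tilde b(\theta),\tilde c$, and let $U_0$ be as in the proof of that lemma. Choose an injective operator $A$ with $\mathcal R(A)=\mathcal N(\tilde A^*)$, and set

$$b=U_0,\qquad c(\theta)=A^*\tilde b(\theta).$$

The feasible slacks $U=U_0-Ax$ of the new primal are the feasible solutions of the old dual, and $c(\theta)^tx=-\operatorname{trace}\tilde b(\theta)U$. So the new primal has value $0$.

The feasible solutions $Z$ of the new dual are the feasible slacks of the old primal, and $\operatorname{trace}U_0Z=-y$. So the new dual has value $g_{\nu(\theta)}$. Lemmas 2.2 and 2.1 now give the bounds on the depth.

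It remains to find the minimal face. We have $J\succeq0$ and $\operatorname{trace}U_0J=0$. Also $A^*J=0$, since $J\in\mathcal R(\tilde A)$. Thus all feasible slacks lie in $\mathcal P\cap\{J\}^\perp$.

Let $U$ be diagonal, and equal to $I-J$ outside the rows of the bounds $-R\le x_i\le R$. The two rows that bound a given variable contribute the difference of their entries to the corresponding component of $\tilde A^*U$. We can therefore choose all these entries positive and have $\tilde A^*U=\tilde c$. This $U$ is a feasible slack in the relative interior of $\mathcal P\cap\{J\}^\perp$. Hence that face is $\mathcal P^f$. ∎

## 5. Perturbing the operator.

Let $\mathcal F(m,n)$ be the set of pairs $(A,b)$ for which (P) is feasible. Let $\mathcal G(m,n)$ be the set of triples $(A,b,c)$ that give a gap. The matrices $Q_i$ can now store parameters as well.

**THEOREM 5.1.** *There is an absolute constant $\gamma'>0$ such that, for all large $n$ and $26\le m\le t(n)$, the depths of $\mathcal F(m,n)$ and $\mathcal G(m,n)$ lie between*

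$$\gamma'mn^2\quad\text{and}\quad(m+1)(t(n)+1).$$

*If $m\to\infty$ and $m/n^2\to0$, then both depths are $(\frac12+o(1))mn^2$.*

*Proof.* The upper bound follows from Lemma 2.1.

For the lower bound, take a system (3.1) from Theorem 3.1 with $g_l=l\bmod2$. Let it have odd length $N_1$, order $n_1-1$, and at most $m_1$ variables. Let $h\ge2$ and put $N=h^2(N_1+1)-1$. For $\theta\in\Theta_N$ and $0\le j<h^2$, define

$$\theta^{(j)}=(\theta_{j(N_1+1)+1},\dots,\theta_{j(N_1+1)+N_1})\in\Theta_{N_1}.$$

Let $\theta'$ have components $\theta_{j(N_1+1)}$ for $1\le j<h^2$, and put $p=\nu(\theta')$. Then

$$\nu(\theta)=p(N_1+1)+\nu(\theta^{(p)}).$$

Thus $\nu(\theta)$ and $\nu(\theta^{(p)})$ have the same parity.

Introduce an $h\times h$ matrix $\Pi$ of variables. Number its entries $\pi_0,\dots,\pi_{h^2-1}$, and let $(r,r')$ be the position of $\pi_p$. By Proposition 3.1, a system of order $O(h)$, with 28 variables besides $z$, forces four variables to $r,r^2,r',r'^2$.

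Let $\alpha$ and $\alpha'$ be the vectors of row sums and column sums of $\Pi$. Impose

$$\begin{bmatrix}\operatorname{Diag}\alpha&\Pi\\ \Pi^t&\operatorname{Diag}\alpha'\end{bmatrix}\succeq0,\qquad\sum_i\alpha_i=1,$$

$$\sum_ii\alpha_i=r,\qquad\sum_ii^2\alpha_i=r^2,\qquad\sum_ii\alpha_i'=r',\qquad\sum_ii^2\alpha'_i=r'^2,$$

writing each equation as two inequalities. Then $\alpha$ and $\alpha'$ are probability vectors with variance zero, concentrated at $r$ and $r'$. Positive semidefiniteness makes all other rows and columns of $\Pi$ vanish. So these constraints hold exactly when $\pi_p=1$ and all other $\pi_j$ are zero.

Finally, append

$$\sum_j\pi_j\,b(\theta^{(j)})-Ax+zJ\succeq0.$$

The output $y$ is forced to $-(\nu(\theta)\bmod2)$. The combined system has all the properties of a forcing system, except that its operator now depends continuously on $\theta$.

The proof of Lemma 4.1 treats one value of $\theta$ at a time, so it still applies. We obtain a continuous family of programs with

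$$p^*=-(\nu(\theta)\bmod2),\qquad d^*=0.\tag{5.1}$$

They have at most $m_1+h^2+28$ variables and order at most $n_1+C_1h$, for an absolute constant $C_1$. We pad them with constant diagonal entries equal to $1$ and with variables whose coefficients are zero.

By Lemma 2.2, the gap set has depth at least $N$. Replacing the coefficient matrix of $y$ by zero gives systems that are feasible exactly when $\nu(\theta)$ is even. So the set of feasible systems also has depth at least $N$.

It remains to choose the parameters. In both of the following cases, put $n_1=\lfloor n-C_1h\rfloor$.

- If $m\to\infty$ and $m/n^2\to0$, take $m_1=\lfloor\sqrt m\rfloor$ and $h=\lfloor(m-m_1-28)^{1/2}\rfloor$. Then $h^2\sim m$ and $n_1\sim n$. By (3.11), $N\ge(\frac12-o(1))mn^2$.
- If $58\le m\le t(n)$, take $m_1=26$ and $h=\lfloor\min\{(m-54)^{1/2},\,n/(2C_1)\}\rfloor$. Then $h^2$ is at least a constant multiple of $m$, and $N_1$ is at least a constant multiple of $n^2$.

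For $26\le m<58$, the families in the proof of Theorem 4.1 already give the bound. ∎

The dual (ELSD) is written in terms of all the entries of $(A,b,c)$. One might hope to compute a smaller number of quantities from the data first, and then write a gap-free dual in terms of these alone. If the quantities are continuous, then little can be saved, however hard they are to compute.

**COROLLARY 5.1.** *Let $m$ and $n$ be as in Theorem 5.1. Let $\Gamma$ be a continuous map from the space of data $(A,b,c)$ to $\mathbb R^\mu$, and let $v:\mathbb R^\mu\to\mathbb R\cup\{\pm\infty\}$ be semialgebraic. Suppose that*

$$v(\Gamma(A,b,c))=p^*\quad\text{whenever }p^*\text{ is finite}.$$

*Then $\mu\ge\gamma'mn^2-1$. If $m\to\infty$ and $m/n^2\to0$, then $\mu\ge(\frac12-o(1))mn^2$.*

*Proof.* Compose $\Gamma$ with a family of length $N$ that satisfies (5.1). The image of $\theta$ lies in the semialgebraic set $v^{-1}(0)$ exactly when $\nu(\theta)$ is even. Lemmas 2.1 and 2.2 give $\mu+1\ge N$. ∎

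Here $v$ may be the optimal value of any program whose objective and scalar or matrix constraints are polynomial in its variables and in the components of $\Gamma$.

## 6. Conclusion.

The nonclosed sums exhibited in [17] have depth at most $2n-2$. We have shown that sums with subspaces of bounded dimension can have quadratic depth, and can come within any fixed fraction of the upper bound for semialgebraic sets. Thus the bound $\min\{m,n\}$ on the number of reduction steps does not lead to a comparably short description, by closed conditions, of where strong duality fails.

These bounds count the distinct conditions in a description that is valid for all instances. They are not bounds on running time, since an adaptive method may evaluate few of the conditions on any one instance. The families that we use are curved, and each perturbation in a chain may have to be much smaller than the one before it.

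Two questions remain. The least dimension of $\mathcal L$ that allows quadratic depth lies between 2 and 25, and we have not tried to optimize the upper value. We also do not know whether a single fixed dimension allows depth $(\frac12-o(1))n^2$.
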